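# Disentangling Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A mixture model explains a population as a weighted combination of a few simple sources. Declaring a source Gaussian makes two assumptions at once. The first is geometric: the level sets of its density are concentric ellipsoids of one shape. The second fixes the *profile*: from one ellipsoid to the next, the density falls off like $e^{-r^2/2}$. The second assumption is often the harder one to believe. Think of the daily returns of a basket of stocks, collected over both calm and turbulent periods. Each regime has its own center and correlations, and each has heavy tails of an unknown form. Can the regimes be recovered from the unlabeled days?

For Gaussian sources, Kalai, Moitra and Valiant [11, 12, 16] answered this question in great generality. For any fixed number $k$ of components, their algorithm recovers every component in statistical distance in polynomial time, even when the components overlap almost completely. Their proof depends on the Gaussian profile, through the first $4k-2$ moments and the heat equation.

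This paper shows that the geometric assumption is enough. In dimension at least two, their theorem remains true when the Gaussian is replaced by *any* rotation-invariant law with a fractional moment and a little continuity. This includes the Cauchy law, which has no mean, and the uniform law on a ball, whose density jumps.

The profile does not even have to be known. Each component may have its own unknown profile, subject to no parametric model. We recover the number of components, their weights and the components themselves in polynomial time, provided that no two of them nearly share both center and shape. That proviso is unavoidable, since two such components add up to one.

### 1.1 Our approach

We keep the outline of [12]: prove robust identifiability, solve low-dimensional projections by brute force, assemble the answers, and cluster when a component is too thin to be seen. Projections onto lines no longer suffice, because a mixture of symmetric laws on a line can have many decompositions. We project onto planes.

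The main obstacle is identifiability. There may be no moments to compare, and the unknowns include $k$ arbitrary functions. We construct a bounded Lipschitz test function that averages to zero on *every* ellipsoid of the unwanted components, and to nearly any prescribed values on the ellipsoids of the remaining one.

The construction uses symmetry. Each unwanted component is constant along a rotation field, and a product of polynomials in these fields annihilates all of them, whatever their profiles. Its effect on the remaining component is complicated. However, the highest angular Fourier mode of the result is a single derivative of the profile times an explicit nonzero factor, and this can be inverted.

Section 3 gives a simple algorithm with Euclidean guarantees. Section 4 proves identifiability. Section 5 gives the full algorithm, and Section 6 examines the hypotheses.

## 2. MODEL AND RESULTS

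A random vector $Y\in\mathbb R^d$ is *spherical* if its law is invariant under orthogonal maps. A *frame* is an invertible affine map $\varphi(y)=\mu+My$. We write $\mathcal E(\varphi)$ for the set of laws of $\varphi(Y)$ with $Y$ spherical. These are the *elliptical* laws with center $\mu$ and shape $MM^T$, and the law of $Y$ is the *profile*. We write $D_{tv}$ for statistical (total variation) distance.

**DEFINITION 1.** *Let $0<\beta\le1\le L$. A spherical $Y$ is $(\beta,L)$-regular if*
$$\mathbb E|Y|^\beta\le L\qquad\text{and}\qquad D_{tv}(Y,Y+h)\le L|h|^\beta\quad\text{for all }h\in\mathbb R^d.$$

The standard Gaussian, the density proportional to $e^{-|y|}$ and the uniform law on the unit ball are all $(1,d)$-regular. Student's law with $\nu$ degrees of freedom is $(\beta,O_{\nu,\beta}(\sqrt d))$-regular for $\beta<\nu$.

The input consists of independent samples from $F=\sum_{i=1}^{k_0}w_iF_i$, where $k_0\le k$ and $F_i$ is the law of $\varphi_i(Y_i)=\mu_i+M_iY_i$ for a $(\beta,L)$-regular $Y_i$. We call $F$ a *regular mixture*. The frames are arbitrary: we assume no bounds on their centers, scales or eccentricities.

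**DEFINITION 2.** *Let*
$$\Delta(F_i,F_j)=\inf_\varphi\ \max\{D_{tv}(F_i,\mathcal E(\varphi)),\,D_{tv}(F_j,\mathcal E(\varphi))\}$$
*be the distance by which two components must move in order to share a center and a shape. The two condition numbers of $F$ are*
$$\kappa(F)=\min\big(\{w_i\}\cup\{D_{tv}(F_i,F_j)\}_{i\ne j}\big),\qquad \kappa^*(F)=\min\big(\{w_i\}\cup\{\Delta(F_i,F_j)\}_{i\ne j}\big).$$

The first is the condition number of [12]. Our main theorem has one case for each.

**THEOREM 1.** *For every $k\ge1$ and $\beta\in(0,1]$ there is a constant $c$ with the following property. Let $d\ge2$ and $\epsilon,\delta,\kappa\in(0,1)$. Let $F$ be a regular mixture that satisfies one of the following conditions.*

*(a) Known profile. All $Y_i$ have the same law, from which the algorithm also receives $n$ samples, and $\kappa(F)\ge\kappa$.*

*(b) Unknown profiles. $\kappa^*(F)\ge\kappa$.*

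*In each case there is an algorithm that takes $k,\beta,L,\kappa,\epsilon,\delta$ and*
$$n\ge\Big(\frac{dL}{\epsilon\kappa}\Big)^{c}\log\frac2\delta$$
*samples from $F$, runs in time polynomial in $n$, and outputs a mixture $\sum_{i=1}^{\hat k}\hat w_i\hat F_i$ of elliptical laws. With probability at least $1-\delta$ we have $\hat k=k_0$ and, after relabeling,*
$$|w_i-\hat w_i|\le\epsilon\quad\text{and}\quad D_{tv}(F_i,\hat F_i)\le\epsilon\qquad\text{for every }i.$$

In case (a), each $\hat F_i$ is described by a frame. In case (b), it is described by a frame and an explicit profile. If only the density is wanted, no condition number is needed.

**THEOREM 2.** *For every regular mixture in dimension $d\ge2$, a mixture of at most $k$ elliptical laws within statistical distance $\epsilon$ of it can be found with probability $1-\delta$, from $(dL/\epsilon)^c\log(2/\delta)$ samples and in time polynomial in that number.*

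### 2.1 Interpretation

The main theorem of [12] is the Gaussian case of Theorem 1(a). For $d=1$, append an independent standard normal coordinate to each sample. The improvement lies in the hypothesis, which goes from one profile to a nonparametric class of them. We do not improve the exponent for Gaussian inputs. Our $c$ grows rapidly with $k$, and we have not tried to optimize it.

Case (b) allows nearly complete overlap. Section 6 shows that $\Delta$ is polynomially related to a distance between the centers and shapes, so an inverse polynomial difference in either one is enough.

### 2.2 History and related work

Polynomial learnability of Gaussian mixtures without separation is due to Kalai, Moitra and Valiant [11, 16] and to Belkin and Sinha [3]. Later work found sharp rates [8, 20], algorithms that tolerate adversarial corruptions [2, 15], and a $d^{\Omega(k)}$ statistical query lower bound [7]. Those later results concern Gaussian components. The framework of [3] also covers other families of fixed dimension, provided that their moments are polynomials in finitely many parameters.

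Log-concave and heavy-tailed components have been learned by clustering, under separation assumptions [6, 14]. The closest algorithmic result without such assumptions is that of Kalavasis, Kothari, Li and Zampetakis [13]. They learn the locations in mixtures of laws whose characteristic functions decay slowly, such as the Laplace law. Here each component also has an unknown shape, and possibly an unknown profile.

In statistics, mixtures of Student laws are a standard tool [17]. Holzmann, Munk and Gneiting [9] proved identifiability for mixtures from specified elliptical families. Unknown symmetric profiles have been studied on the line for two or three translates [4, 10], and general nonparametric components have been studied under separation [1]. We know of no earlier polynomial-time guarantee for overlapping elliptical components with unknown shapes and profiles.

Several ingredients are borrowed. Nearby projections, clustering along a thin direction, and the search for an empty window of scales come from [11, 16]. Eliminating unknown functions by differentiating along their level sets is Abel's method, familiar in web geometry [18]. Tracking the highest Fourier mode is the usual raising-operator calculation from representation theory. Our final selection is a minimum distance estimate in the manner of Yatracos [19].

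### 2.3 Conventions

As in [12], we compute with real numbers. We allow roots and Gaussian and uniform random variates. Constants, including those in $O(1)$, depend only on $k$ and $\beta$. Throughout, $B\ge\max(d,L)\ge2$, and $Z$ is an independent standard Gaussian vector. To *guess* means to choose at random from polynomially many options. Thus a bounded number of guesses are all correct with inverse polynomial probability.

We use the Carbery–Wright inequality [5]: a nonzero polynomial $p$ of degree at most $m$ satisfies
$$\Pr\big[|p(Z)|\le t\,(\mathbb Ep(Z)^2)^{1/2}\big]=O(mt^{1/m}).$$
We write $W$ for the transportation distance with cost $\min(1,|x-y|)$, so that $W\le D_{tv}$.

A *$t$-perturbation* is a map $\psi(y)=y+Hy+h$ with $\|H\|,|h|\le t$. The *deviation* of a frame is
$$\operatorname{dev}(\varphi)=|\mu|+\log\big(\sigma_{\max}(M)/\sigma_{\min}(M)\big).$$
If $\operatorname{dev}(\varphi)\le t\le1$, the polar decomposition gives
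$$\varphi(y)=\psi(sOy),\qquad s=\|M\|,\quad O\text{ orthogonal},\quad\psi\text{ a }t\text{-perturbation}.\tag{1}$$

When $1/t$ is an integer, a *$t$-step law* is a mixture of the uniform laws on the shells $\{lt\le|y|<(l+1)t\}$, for $0\le l<t^{-2}$.

**LEMMA 3.** *Put $\operatorname{err}(t)=B^{c_0}t^{\beta/4}$ for a large absolute constant $c_0$. If $Y$ is regular and $0<t\le1$, then each of the following is at most $\operatorname{err}(t)$:*

*(i) $\Pr[|Y|>1/t]$, and $\Pr[|u\cdot Y-a|\le t]$ for any unit vector $u$ and real $a$;*

*(ii) $D_{tv}(Y,Y+tZ)$;*

*(iii) $D_{tv}(Y,\psi(Y))$, for any $t$-perturbation $\psi$;*

*(iv) the statistical distance from $Y$ to the nearest $t$-step law.*

*Proof.* (i) Markov's inequality bounds the first probability by $Bt^\beta$. The slab has $\lceil t^{-1/2}\rceil$ disjoint translates, by vectors of length at most $3\sqrt t$. Its mass is therefore at most $\sqrt t+B(3\sqrt t)^\beta$.

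(ii) Conditioning on $Z$ gives the bound $B^2t^\beta$.

(iii) Replace $Y$ by $Y+\sqrt tZ$ on both sides, at a cost of $2B^2t^{\beta/2}$. Given $Y$, we are then comparing two Gaussians at distance at most $\min(1,\sqrt t(1+|Y|))+O(\sqrt d\,t)$. Average over $Y$, using $\min(1,x)\le x^\beta$.

(iv) We may assume $t\le d^{-2}$, since otherwise the bound exceeds one. The density $p$ of $Y+\sqrt tZ$ is radial, and $\int|\nabla p|\le\sqrt{d/t}$. In a shell of inner radius at least $\sqrt t$, the areas of the spheres differ by a factor of at most $e$. Replacing $p$ by its average on each such shell therefore costs at most $et\int|\nabla p|\le e\sqrt{dt}$ in $L^1$. By the bounds above, the regions $|y|\le2\sqrt t$ and $|y|\ge1/t$ have mass $B^{O(1)}t^{\beta/4}$. Discard the remaining inner shells and the outer region, and renormalize. ∎

## 3. A SIMPLE ALGORITHM

We first find centers and shapes in Euclidean norm. The algorithm relies on the fact that no choice of profiles can make up for a missing frame. This is the content of the following theorem, which is proved in Section 4.

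**THEOREM 4.** *Let $d\ge2$ and $R\ge B$. Let $F$ be a mixture of at most $k$ elliptical laws, one of which is spherical, regular and of weight at least $1/B$. Let $F'$ be a mixture of at most $k$ elliptical laws whose frames all have deviation at least $1/R$. Then $W(F,F')\ge R^{-O(1)}$.*

### 3.1 A simple two-dimensional algorithm

In the plane, a center and a shape are described by a *label* $\theta=(\mu,a,b)\in\mathbb R^4$ with $b>0$. Put $N_\theta=\begin{pmatrix}1&0\\a&b\end{pmatrix}$. By the Cholesky decomposition, component $i$ is the law of $\mu_i+s_iN_{\theta_i}Y_i$ for some label $\theta_i$ and scale $s_i>0$. An *ellipse law* of $\theta$ is the law of $\mu+\rho N_\theta U$, where $U$ is uniform on the unit circle.

> **THE PLANAR ALGORITHM**
>
> Given a bound $R$ and an accuracy $\tau$, choose $\zeta$ and then $\eta$ as sufficiently large constant powers of $\tau/R$.
>
> - Form a grid of labels of norm at most $2R$ and a grid of radii $\rho\le\eta^{-1/2}$, both of mesh $\eta$.
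> - For each $k$-tuple of grid labels, compute to within $\zeta$ the least $W$-distance from the empirical measure to a mixture of their ellipse laws with grid radii. Accept the tuple if the computed value is at most $3\zeta$.
> - Return the set $\Theta$ of grid labels that lie within $\tau$ of some member of *every* accepted tuple.

**PROPOSITION 5.** *Let $R\ge B$ and $0<\tau<1$. Suppose that a regular planar mixture has $w_i\ge1/B$ and $|\theta_i|,s_i\le R$ for all $i$. Using $(R/\tau)^{O(1)}$ samples and time, the algorithm achieves the following with probability $1-\tau$.*

*(i) Every element of $\Theta$ is within $2\tau$ of some $\theta_i$.*

*(ii) Every $\theta_i$ with $s_i,b_i\ge1/R$ is within $\tau$ of an element of $\Theta$.*

*Proof.* Once each circle is replaced by polynomially many equally spaced points, the minimization is a linear program. By Lemma 3(i), all but $\zeta/4$ of the mass of $F$ lies in polynomially many squares of side $\zeta/4$. So polynomially many samples put the empirical measure within $W$-distance $\zeta$ of $F$, with probability $1-\tau$.

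Rounding the true labels, and truncating and rounding the radii $s_i|Y_i|$, moves $F$ by at most $R^{O(1)}\eta^{\beta/2}\le\zeta$. Hence the rounded true tuple, with repetitions if needed, is accepted. This gives (i).

Every accepted tuple carries a mixture within $5\zeta$ of $F$. Suppose that $s_i,b_i\ge1/R$, and change coordinates by the inverse of $y\mapsto\mu_i+s_iN_{\theta_i}y$. This multiplies $W$ by at most $R^{O(1)}$. By Theorem 4, the tuple contains a label $\theta$ whose frame has deviation at most $t$ in these coordinates. Here $t$ can be made any fixed power of $\tau/R$ by the choice of $\zeta$.

The matrix $P=N_{\theta_i}^{-1}N_\theta$ is lower triangular with positive diagonal. Moreover $PP^T$ has first entry $1$ and condition number at most $e^{2t}$. Thus $P=I+O(t)$, and $|\theta-\theta_i|\le R^{O(1)}t\le\tau/2$. The grid label nearest to $\theta_i$ therefore belongs to $\Theta$. ∎

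### 3.2 A simple high-dimensional algorithm

A planar shape is determined only up to scale. We fix the scale by using one common direction $v$ in all projections. Put $\Sigma_i=M_iM_i^T$ and $S_i=\Sigma_i/(v^T\Sigma_iv)$.

The map $x\mapsto(v\cdot x,u\cdot x)$ turns $F$ into a regular planar mixture, because the first two coordinates of a regular vector are regular. Its parameters are
$$s_i^2=v^T\Sigma_iv,\qquad a_i=v^TS_iu,\qquad a_i^2+b_i^2=u^TS_iu.$$
The label of component $i$ thus determines its *signature* $\pi_i(u)=(u\cdot\mu_i,\ u^TS_iu)$.

> **THE SIMPLE ALGORITHM**
>
> - Draw standard Gaussian vectors $v,u_0$. Guess $h\in\{h_0^{8^l}:0\le l\le k\}$, where $h_0$ is a sufficiently large constant power of $1/R$.
> - Run the planar algorithm with accuracy $h^4$ for each $u$ of the form $u_0$, $u_0+he_j$ or $u_0+he_j+he_{j'}$.
> - Guess one label returned for $u_0$. For every other $u$, keep the returned label whose signature is nearest to that of the guess.
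> - Compute $\hat\mu$ from first differences and $\hat S$ from second differences of the kept signatures. Guess the scale $v^T\Sigma v$ of the component to within $h$, and multiply $\hat S$ by it to obtain $\hat\Sigma$.

### 3.3 Performance of the simple algorithm

**PROPOSITION 6.** *Let $R\ge B$. Suppose that a regular mixture has $w_i\ge1/B$ and $|\mu_i|,\|M_i\|\le R$ for all $i$, and that the second largest singular value of $M_1$ is at least $1/R$. The simple algorithm runs in time $R^{O(1)}$. With probability $R^{-O(1)}$, it achieves $|\hat\mu-\mu_1|\le1/R$ and $\|\hat\Sigma-\Sigma_1\|\le1/R$.*

*Proof.* Let $\delta_i=|\mu_i-\mu_1|+\|S_i-S_1\|$. For some $R_1=R^{O(1)}$, the following hold at $u=u_0$ with probability at least $1/2$:
$$|v|,|u_0|,\|S_i\|\le R_1,\qquad s_1,b_1\ge1/R_1,\qquad|\pi_i(u_0)-\pi_1(u_0)|\ge\delta_i/R_1 .$$
They follow from the Markov and Carbery–Wright inequalities, with $v$ held fixed for the last one. For $b_1$, note that in an ordered eigenbasis of $\Sigma_1$ we have $s_1^4b_1^2\ge R^{-4}(v_1u_2-v_2u_1)^2$.

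For small $h_0$, Proposition 5 therefore applies to every projection, with a bound $R^{O(1)}$. All the runs succeed with probability at least $1/2$. In the next paragraph, the exponents in $R^{O(1)}$ do not depend on $h_0$.

The $k+1$ windows $(h^4,h^{1/2})$ are disjoint, so one of them contains no $\delta_i$. Suppose that this window is guessed, and that the guessed label is within $h^4$ of the label of component 1. By Proposition 5(ii), the signature kept for $u$ is within $R^{O(1)}h$ of $\pi_1(u_0)$. By Proposition 5(i), it is within $R^{O(1)}h^4$ of some $\pi_i(u)$. For this $i$ we obtain $\delta_i\le R^{O(1)}h<h^{1/2}$, and hence $\delta_i\le h^4$. So the kept signature is within $R^{O(1)}h^4$ of $\pi_1(u)$.

The first differences of $u\cdot\mu_1$ are $h(\mu_1)_j$, and the second differences of $u^TS_1u$ are $2h^2(S_1)_{jj'}$. If the scale is also guessed correctly, the final errors are at most $R^{O(1)}h\le1/R$. ∎

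## 4. POLYNOMIALLY ROBUST IDENTIFIABILITY

Call a function $f:[0,\infty)\to[-R,R]$ *$R$-admissible* if it is $R$-Lipschitz and vanishes outside $[1/R,R]$. The next lemma says that the expectation of such a function under a spherical component can be measured while the other components are ignored.

**LEMMA 7.** *There is a constant $C=C(k)$ with the following property. Let $R\ge d\ge2$, let $\varphi_1,\dots,\varphi_m$ be at most $2k$ frames of deviation at least $1/R$, and let $f$ be $R$-admissible. Then there is a function $T:\mathbb R^d\to\mathbb R$ such that:*

*(T1) $|T|\le R^C$, and $T$ is $R^C$-Lipschitz;*

*(T2) $\int T\,d\nu=0$ for every $j$ and every $\nu\in\mathcal E(\varphi_j)$;*

*(T3) $|\mathbb E\,T(\psi(Y))-\mathbb Ef(|Y|)|\le1/R+R^Ct$ for every spherical $Y$ and every $t$-perturbation $\psi$ with $0\le t\le1/2$.*

For $m=0$, take $T(x)=f(|x|)$. Sections 4.1 and 4.2 treat $m\ge1$.

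### 4.1 Rotations and their highest mode

**Choosing a plane.** Let $q_j(x)=(x-\mu_j)^TA_j(x-\mu_j)$, where $A_j$ is a positive multiple of $(M_jM_j^T)^{-1}$. Put $p_j=A_j\mu_j$, and normalize so that $\|A_j\|+|p_j|=1$. Let $A_j^\circ$ be the traceless part of $A_j$. Then
$$\|A_j^\circ\|+|p_j|\ge1/(20R).\tag{2}$$
Indeed, if the left side were some $\varsigma<1/(20R)$, the eigenvalues of $A_j$ would be at least $1-3\varsigma$ and within $2\varsigma$ of each other. This would give $\operatorname{dev}(\varphi_j)\le3\varsigma<1/R$.

There are orthonormal vectors $e_1,e_2$ and a number $\vartheta=R^{-O(1)}\le1$ such that
$$|e_1^TA_je_2|\ge\vartheta\|A_j^\circ\|\quad\text{and}\quad|e_1\cdot p_j|\ge\vartheta|p_j|\qquad\text{for all }j.\tag{3}$$
To see this, orthonormalize two independent Gaussian vectors $g,g'$. In an eigenbasis of $A_j$, with eigenvalues $\lambda_a$,
$$|g|^3|g'|\,|e_1^TA_je_2|\ \ge\ \Big|\sum_{a,b}(\lambda_b-\lambda_a)g_a^2g_bg'_b\Big|.$$
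By its Hermite expansion, this quartic has $L^2$ norm at least $\lambda_{\max}-\lambda_{\min}\ge\|A_j^\circ\|$. Apply the Carbery–Wright inequality to it and to $g\cdot p_j$, and apply Markov's inequality to $|g|$ and $|g'|$. This gives (3) with positive probability.

Write $x=(z,y)$, where $z=e_1\cdot x+\mathrm i\,e_2\cdot x\in\mathbb C$ and $y$ is the part of $x$ orthogonal to the plane. Then
$$q_j=\gamma_j|z|^2+\operatorname{Re}(\xi_jz^2)+2\operatorname{Re}(\alpha_j(y)z)+(\text{a function of }y).$$
Here $1\ge\gamma_j>|\xi_j|\ge|e_1^TA_je_2|$. The function $\alpha_j$ is affine, with $\operatorname{Re}\alpha_j(y)=e_1\cdot(A_j^\circ y-p_j)$.

Put $t_0=\vartheta^2/(240R^2)$. If $|\xi_j|\le t_0$, then (3) gives $\|A_j^\circ\|\le\vartheta/(240R^2)$, and (2) gives $|p_j|\ge1/(40R)$. Consequently
$$|\xi_j|\le t_0\quad\Longrightarrow\quad|\alpha_j(y)|\ge\vartheta/(80R)\ge t_0\ \text{ for all }|y|\le3R.\tag{4}$$

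**Annihilating the other components.** Consider the real, divergence-free vector field $X_j=\mathrm i\,(\partial_{\bar z}q_j\,\partial_z-\partial_zq_j\,\partial_{\bar z})$. Explicitly,
$$X_j=-\mathrm i\xi_j\,z\partial_{\bar z}-\mathrm i\alpha_j\,\partial_{\bar z}+\mathrm i\gamma_j(z\partial_z-\bar z\partial_{\bar z})+\mathrm i\bar\alpha_j\,\partial_z+\mathrm i\bar\xi_j\,\bar z\partial_z.\tag{5}$$
It satisfies $X_jq_j=0$. For fixed $y$, it is affinely conjugate to a rotation field of angular speed $\omega_j=(\gamma_j^2-|\xi_j|^2)^{1/2}\le1$. On polynomials in $z,\bar z$ of degree at most $l$, it is therefore diagonalizable, with eigenvalues among the numbers $\mathrm ia\omega_j$ for integers $|a|\le l$.

Let $r_j=5^{j-1}$ and $l_j=r_1+\dots+r_{j-1}$, so that $r_j=4l_j+1$. Let $r=\sum_jr_j$, and define
$$P_j(X)=X\prod_{a=1}^{2l_j}(X^2+a^2\omega_j^2),\qquad D=P_m(X_m)\cdots P_1(X_1).$$
Then, for every smooth function $h$,
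$$D\big(h(q_j)\big)=0\qquad(1\le j\le m).\tag{6}$$
Indeed, the first $j-1$ factors have total order $l_j$. They turn $h(q_j)$ into a sum of terms $p\cdot h^{(a)}(q_j)$, where $p$ has degree at most $2l_j$ in $z,\bar z$. The field $X_j$ acts only on $p$, and $P_j(X_j)p=0$.

**The surviving component.** Let $K$ be a large constant, to be fixed below. Among the $m+1$ values $t_*=t_0^{K^l}$ with $0\le l\le m$, choose one such that no $|\xi_j|$ lies in $(t_*^K,t_*)$. Call $j$ *small* if $|\xi_j|\le t_*^K$, and *large* otherwise. Form $D'$ from $D$ by replacing $\xi_j$ with $0$ in (5) for each small $j$, keeping the polynomials $P_j$. The modified fields are still divergence-free.

Say that a function has *mode* $l$ if the substitution $z\mapsto e^{\mathrm i\phi}z$ multiplies it by $e^{\mathrm il\phi}$. The five terms of (5) change the mode by $2,1,0,-1,-2$ respectively. Each $P_j$ is monic. So the highest mode of $D'(h(|z|^2))$ arises in exactly one way: we take the leading monomial of each $P_j$, and within it the first term of (5) for large $j$ and the second term for small $j$. Since $\partial_{\bar z}\big(z^lh(|z|^2)\big)=z^{l+1}h'(|z|^2)$, we obtain
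$$D'\big(h(|z|^2)\big)=\Gamma(y)\,z^Nh^{(r)}(|z|^2)+(\text{terms of mode less than }N),\tag{7}$$
where
$$N=\sum_{\text{large}}2r_j+\sum_{\text{small}}r_j,\qquad\Gamma(y)=\prod_{\text{large}}(-\mathrm i\xi_j)^{r_j}\prod_{\text{small}}(-\mathrm i\alpha_j(y))^{r_j}.$$
By (4), we have $|\Gamma(y)|\ge t_*^r$ for $|y|\le3R$.

### 4.2 Building the test function

Identity (7) sees only the $r$-th derivative of the profile. We therefore adjust $f$, in three steps, until it is itself the $r$-th derivative of a compactly supported function.

First, mollify $f$ at scale $1/(4R^2)$. The result $f_1$ is supported in $[1/(2R),2R]$ and is within $1/(4R)$ of $f$.

Second, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $1$ and equals $1$ above $2$. Put
$$f_2(u,y)=f_1\big(\sqrt{u+|y|^2}\big)\,\chi(u/\tau).$$
On a sphere of radius at least $1/(2R)$, the set $|z|^2\le2\tau$ has relative measure $O(R\sqrt{d\tau})$. For a suitable $\tau=R^{-O(1)}$, the averages of $f_2(|z|^2,y)$ and $f_1(|x|)$ over any sphere about the origin thus differ by at most $1/(4R)$.

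Third, fix smooth functions $\chi_0,\dots,\chi_{r-1}$ supported in $(1,2)$, with $\int u^a\chi_l(u)\,du=\mathbf 1_{a=l}$ for $0\le a<r$. Put
$$f_3(u,y)=f_2(u,y)-\sum_{l<r}H^{-l-1}\chi_l(u/H)\int_0^\infty s^lf_2(s,y)\,ds.$$
The $l$-th integral is at most $R(4R^2)^{l+1}$ in absolute value. So $|f_3-f_2|\le1/(4R)$ for a suitable $H=R^{O(1)}$.

The first $r$ moments of $f_3(\cdot,y)$ vanish. Hence its $r$-fold primitive $g(u,y)$, taken in $u$ from $0$, is supported in $\{\tau\le u\le2H,\ |y|\le2R\}$. The derivatives of $g$ of order at most $r+1$ are bounded by $R^{O(1)}$, with an exponent independent of $K$.

Let $D^{\mathsf T}=P_1(-X_1)\cdots P_m(-X_m)$ be the transpose of $D$, and define $D'^{\mathsf T}$ in the same way. Set
$$V=\frac{(-1)^r\,g(|z|^2,y)}{\Gamma(y)\,z^N},\qquad T=\operatorname{Re}D^{\mathsf T}V,\qquad T'=\operatorname{Re}D'^{\mathsf T}V,$$
where $V$ is extended by zero. The function $V$ is smooth and is supported in a ball of radius $R^{O(1)}$. Since $t_*\ge R^{-O(1)}$, property (T1) follows.

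By (6) and integration by parts, $\int T\,h(q_j)\,dx=0$ for every smooth $h$. As $T$ is continuous, $T\circ\varphi_j$ averages to zero on every sphere about the origin. This is (T2).

For (T3), fix $y$ and integrate over the $z$-plane. The function $V$ has mode $-N$, so only the first term of (7) contributes. For real $h$,
$$\int T'\,h(|z|^2)=(-1)^r\pi\int g(u,y)\,h^{(r)}(u)\,du=\pi\int f_3(u,y)\,h(u)\,du=\int f_3(|z|^2,y)\,h(|z|^2).$$
So the average of $T'$ over the circle $|z|^2=u$ is exactly $f_3(u,y)$. For spherical $Y$, this gives
$$|\mathbb E\,T'(Y)-\mathbb Ef(|Y|)|\le3/(4R).$$

On the support of $V$, the coefficients of $D^{\mathsf T}-D'^{\mathsf T}$ are at most $R^{O(1)}t_*^K$. This operator differentiates only in the $z$-plane. Hence $|T-T'|\le R^{O(1)}t_*^{K-r}$, with an exponent of $R$ that is independent of $K$. Since $t_*\le1/R$, a large $K$ makes this at most $1/(4R)$. This proves (T3) for $t=0$.

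Finally, if $x$ or $\psi(x)$ lies in the support of $T$, then $|x|\le R^{O(1)}$. So $|T(\psi(x))-T(x)|\le R^{O(1)}t$ for every $x$. This completes the proof of Lemma 7. ∎

### 4.3 Consequences for mixtures

Given at most $2k$ frames and a number $R_0\ge B$, some $R_1=R_0^{(C+1)^l}$ with $0\le l\le2k$ *splits* them, in the following sense. Each frame is either *far*, with deviation at least $1/R_1$, or *near*, with deviation at most $R_1^{-C-1}$. If Lemma 7 is applied at $R_1$, then by (1) the error in (T3) is at most $2/R_1$ for each near frame.

*Proof of Theorem 4.* Let $Y$ have the law of the spherical component. By Lemma 3(i), for some $R_0=R^{O(1)}\ge8R$ there is an $R_0$-admissible $f\ge0$ with $\mathbb Ef(|Y|)\ge1/2$. Split the frames of $F$ at some $R_1\ge R_0$. Apply Lemma 7 at $R_1$ to the far frames of $F$ together with all frames of $F'$.

Then $\int T\,dF'=0$. Since $f\ge0$, we also have
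$$\int T\,dF\ge\frac1{2B}-\frac2{R_1}\ge\frac1{4B}.$$
By (T1), the difference of these integrals is at most $2R_1^CW(F,F')$. ∎

When the profile is known, components that differ only in scale can be told apart as well.

**LEMMA 8.** *Let $R\ge B$ and $m<2k$. Let $G_0,\dots,G_m$ be the laws of images of one regular $Y$ under frames, and suppose that $D_{tv}(G_0,G_j)\ge1/R$ for $j\ge1$. Then there is a function $T$ with $|T|\le R^{O(1)}$ and $|\int T\,dG_j-\mathbf 1_{j=0}|\le1/R$ for all $j$.*

*Proof.* Choose coordinates in which the frame $\varphi_0$ of $G_0$ is the identity, and put $s_j=\|M_j\|$. By (1) and Lemma 3(iii), there is $t=R^{-O(1)}$ such that every $j\ge1$ has $\operatorname{dev}(\varphi_j)>t$ or $|\log s_j|>t$. Let $J$ be the set of $j$ with $|\log s_j|>t$.

By Lemma 3(i), $\ell=1+\mathbb E\big|\log|Y|\big|\le B^{O(1)}$. For a uniform $\phi\in[0,1/(4k\ell)]$ and $j\in J$, we have $\Pr[|s_j^{\mathrm i\phi}-1|\le x]=O(x\ell/t)$. So we can fix $\phi$ with $|s_j^{\mathrm i\phi}-1|\ge R^{-O(1)}$ for all $j\in J$. Define
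$$p(x)=\prod_{j\in J}\frac{x-s_j^{\mathrm i\phi}}{1-s_j^{\mathrm i\phi}}=\sum_lp_lx^l,\qquad f_0(\rho)=\operatorname{Re}\sum_lp_l\,\frac{\rho^{\mathrm il\phi}}{\mathbb E|Y|^{\mathrm il\phi}}.$$
The expectations in the denominators are within $1/2$ of $1$. Hence $|f_0(\rho)|$ and $|\rho f_0'(\rho)|$ are at most $R^{O(1)}$. Moreover,
$$\mathbb Ef_0(s_j|Y|)=\operatorname{Re}p(s_j^{\mathrm i\phi})=\mathbf 1_{j=0}\qquad\text{for }j\in J\cup\{0\}.$$

Choose $H_0=R^{O(1)}$ so that $|Y|\in[1/H_0,H_0]$ except with probability $1/(2R\sup|f_0|)$. By the pigeonhole principle, there is $H\in[H_0,R^{O(1)}]$ such that no $\max(s_j,1/s_j)$ lies in $(H/H_0,2HH_0)$. Let $f$ be $f_0$ times a piecewise linear cutoff that equals $1$ on $[1/H,H]$ and vanishes outside $[1/(2H),2H]$.

Outside the exceptional event, $f(s_j|Y|)$ equals $f_0(s_j|Y|)$ for the indices below the window, which include $0$. It equals zero for the indices above the window. Thus
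$$|\mathbb Ef(s_j|Y|)-\mathbf 1_{j=0}|\le1/(2R)\qquad\text{for }j\in J\cup\{0\}.$$

Now split the frames at some $R_1=R^{O(1)}\ge\max(4R,1/t)$ for which $f$ is admissible, and apply Lemma 7 to the far frames. Every near frame has its index in $J\cup\{0\}$. So (T2) and (T3) give the claim. ∎

## 5. THE FULL ALGORITHM

Two tasks remain. Euclidean accuracy says little about a very thin component, so we need frames that are accurate in statistical distance. We must then select the right frames from the resulting list and fit the weights and profiles.

### 5.1 Finding the frame of a thin component

**PROPOSITION 9.** *There is a procedure, running in time $B^{O(1)}$, with the following property. For every regular mixture with all weights at least $1/B$ and for each $i$, with probability $B^{-O(1)}$ it outputs a frame $\hat\varphi$ such that $D_{tv}(\hat\varphi(Y_i),F_i)\le1/B$.*

*Proof.* We use induction on $k$, and take $i=1$.

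*Rescaling.* Draw $n_0=B^{O(1)}$ samples, and change coordinates so that they have empirical mean $0$ and covariance $I$. By Lemma 3(i), the following hold with probability at least $1/2$:

- every component supplies at least $d+1$ samples;
- all the underlying draws of the $Y_j$ have norm at most $B^{O(1)}$;
- each of the first $d+1$ draws of $Y_j$ is at distance at least $B^{-O(1)}$ from the affine hull of the other $d$.

The barycentric coordinates of these simplices have gradients of norm $B^{O(1)}$, and every rescaled sample has norm at most $\sqrt{n_0}$. It follows that $|\mu_j|,\|M_j\|\le B^{O(1)}$.

For an affine function $\lambda$ with unit gradient $u$, define the *width* $r_j(\lambda)=|\lambda(\mu_j)|+|M_j^Tu|$. Some sample has $|\lambda|\ge1$. Hence, for a constant $c_1$,
$$\max_jr_j(\lambda)\ge B^{-c_1}\qquad\text{for every such }\lambda.\tag{8}$$

Let $\eta=B^{-K}$ for a large constant $K$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $M_1$. Guess which of three cases holds.

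*Case 1: $\sigma_d\ge\eta$.* Apply Proposition 6 with $R$ a large power of $B/\eta$. Output $\hat\mu$ and a Cholesky factor of $\hat\Sigma$. The quantities $|M_1^{-1}(\hat\mu-\mu_1)|$ and $\|M_1^{-1}\hat\Sigma M_1^{-T}-I\|$ are at most $1/(R\eta^2)$. The polar decomposition and Lemma 3(iii) give the claim.

*Case 2: $\sigma_d<\eta\le\sigma_2$.* Apply Proposition 6 with accuracy $\eta^2$. Find a unit vector $u$ that minimizes $u^T\hat\Sigma u$ to within $\eta^2$. Then $\lambda(x)=u\cdot(x-\hat\mu)$ has $r_1(\lambda)\le3\eta$.

*Case 3: $\sigma_2<\eta$.* Draw two samples, and take any $\lambda$ with unit gradient $u$ that vanishes on both. Let $e$ be the top right singular vector of $M_1$. With probability $\Omega(B^{-2})$, both samples come from $F_1$, and their underlying draws satisfy $|Y|,|Y'|\le B^{O(1)}$ and $|e\cdot(Y-Y')|\ge B^{-O(1)}$. The vector $M_1^Tu$ is orthogonal to $Y-Y'$ and lies within $\eta$ of a multiple of $e$. So $|M_1^Tu|\le B^{O(1)}\eta$. A bound of the same form holds for $|\lambda(\mu_1)|=|M_1^Tu\cdot Y|$.

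*Clustering.* In Cases 2 and 3 we have found $\lambda$ with $r_1\le B^{c_2}\eta$, where $c_2$ is independent of $K$. For $k=1$ and large $K$ this contradicts (8), so only Case 1 occurs.

For $k>1$, let $t=B^{-K'}\le1/16$. Lemma 3(i) gives
$$F_j\{|\lambda|>r_j/t\}\le\operatorname{err}(t),\qquad F_j\{|\lambda|\le tr_j\}\le\operatorname{err}(2\sqrt t).$$
For the second bound, use the slab estimate if $|M_j^Tu|\ge\sqrt t\,r_j$. Otherwise the event forces $|Y_j|>1/(2\sqrt t)$.

Guess $\rho\in\{B^{c_2}\eta\,t^{-2l-1}:0\le l\le k\}$ such that no $r_j$ lies in $(t\rho,\rho/t)$. The set $J=\{j:r_j\le t\rho\}$ contains $1$. By (8), it omits some component once $K$ is large in terms of $K'$. The law of $F$ conditioned on $|\lambda|\le\rho$ is within $O(B\operatorname{err}(2\sqrt t))$ of the normalized submixture on $J$. The weights of that submixture are still at least $1/B$.

Run the procedure for $k-1$ on samples from this slab, obtained by rejection with a polynomial limit on the number of trials. The bounds on its sample size and success probability do not depend on $K'$. So for large $K'$, a coupling shows that it keeps at least half of its guaranteed success probability. Finally, undo the rescaling. ∎

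### 5.2 Fitting the mixture

Let $B=dL/(\epsilon\kappa)$, with $\kappa$ omitted for Theorem 2. Let $\zeta$ be a sufficiently large constant power of $1/B$. Choose $h=B^{-O(1)}$ with $1/h$ an integer and $\operatorname{err}(h)\le\zeta$.

A frame cuts $\mathbb R^d$ into the images of the $h^{-2}$ shells of an $h$-step law, together with one unbounded piece. A *step mixture* on a tuple of frames is a convex combination of the uniform laws on their shells. For a list $\mathcal L$ of frames and a signed measure $\nu$, put
$$\|\nu\|_{\mathcal L}=\max\ \tfrac12\sum_{\text{cells }Q}|\nu(Q)|,$$
where the maximum is over the common refinements of at most $2k$ frames from $\mathcal L$. Each refinement has at most $(h^{-2}+1)^{2k}$ cells.

We always have $\|G-G'\|_{\mathcal L}\le D_{tv}(G,G')$. Equality holds when $G$ and $G'$ are step mixtures on at most $k$ frames of $\mathcal L$ each, because their densities are then constant on the cells of one refinement.

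> **THE FULL ALGORITHM**
>
> - Repeat the procedure of Proposition 9, with $1/\zeta$ in place of $B$, to obtain a list $\mathcal L$ of $B^{O(1)}\log(2/\delta)$ frames.
> - Define the *candidates* on each tuple of at most $k$ frames from $\mathcal L$. If the profile $Y$ is known, they are the mixtures of the laws of $\varphi(Y)$ for $\varphi$ in the tuple. Otherwise they are the step mixtures.
> - By sampling, estimate $F$ and each law that generates candidates to within $\zeta$ in $\|\cdot\|_{\mathcal L}$.
> - By linear programming, find a shortest tuple that has a candidate $G$ at estimated distance at most $5\zeta$ from $F$.
> - For Theorems 1(a) and 2, output $G$. For Theorem 1(b), first replace each fitted profile $\hat Y$ by $\hat Y+\sigma_0\operatorname{median}(|\hat Y|)\,Z$, where $\sigma_0=B^{-O(1)}$ is fixed below.

A distribution on $N$ cells can be estimated to within $\zeta$, with failure probability $\delta'$, from $O((N+\log(1/\delta'))/\zeta^2)$ samples. A union bound over the refinements and the generating laws gives the stated sample size. All the linear programs have polynomial size.

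With probability $1-\delta$, the estimates are accurate and $\mathcal L$ contains a $\zeta$-accurate frame for each component. Assume this from now on. By Lemma 3(iv), $F$ is then within $3\zeta$ of a step mixture on these $k_0$ frames. It is also within $3\zeta$ of a candidate on them, and that candidate passes the test.

Conversely, the selected $G$ satisfies $\|G-F\|_{\mathcal L}\le7\zeta$ and is within $\zeta$ of a step mixture. The two step mixtures are therefore within $11\zeta$ of each other. Thus
$$\hat k\le k_0\qquad\text{and}\qquad D_{tv}(F,G)\le15\zeta.\tag{9}$$

*Proof of Theorem 2.* Only the construction of $\mathcal L$ used the lower bound on the weights. Suppose that the procedure of Proposition 9, run with parameter $B'$, uses at most $B'^{a}$ samples and succeeds with probability at least $B'^{-a}$. Build the list by running it with each of $B_0=k/\zeta$ and $B_l=B_{l-1}^{2a+2}$, for $l\le k$.

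For some $l\le k$, no weight lies in $(B_l^{-2a-2},B_l^{-1})$. The components below this window have total weight at most $B_l^{-2a-1}\le\zeta$. They appear in a given run with probability at most $B_l^{-a}/2$. So the list still contains accurate frames for all the other components, and $F$ is still within $3\zeta$ of a step mixture. Hence (9) holds. ∎

### 5.3 Recovering the components

*Proof of Theorem 1(a).* Write $G=\sum_j\hat w_j\hat F_j$, and let $R=B^{O(1)}\ge4B$. Suppose that some $F_i$ is at distance at least $1/R$ from every $\hat F_j$. Apply Lemma 8 to all the true and fitted components, with $G_0=F_i$. It gives
$$\int T\,d(F-G)\ge w_i-2/R\ge1/(2B).$$
For small $\zeta$, this contradicts (9). So every $F_i$ is within $1/R$ of a fitted component. The $F_i$ are at least $1/B$ apart and $\hat k\le k_0$, so this matching is a bijection.

After relabeling, $\sum_j\hat w_jF_j$ is within $1/R+15\zeta$ of $F$. Apply Lemma 8 again, to the true components alone and with parameter $4B$. It gives
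$$|w_i-\hat w_i|\le1/(2B)+B^{O(1)}(1/R+15\zeta),$$
with an exponent independent of $R$ and $\zeta$. Choosing $R$ and then $\zeta$ makes this at most $1/B\le\epsilon$. ∎

*Proof of Theorem 1(b).* We choose $\sigma_0$, $1/R$, $t$ and $\zeta$ in this order, each a sufficiently large constant power of $1/B$.

*Frames.* Call a frame $\varphi$ *$t$-aligned with $i$* if $\operatorname{dev}(\varphi_i^{-1}\varphi)\le t$. In that case $D_{tv}(F_i,\mathcal E(\varphi))\le\operatorname{err}(t)$, by (1) and Lemma 3(iii). Since $\kappa^*(F)\ge1/B$, no frame is $(1/R)$-aligned with two different indices.

Apply Theorem 4 in the coordinates where $\varphi_i$ is the identity. By (9), some selected frame is $t$-aligned with $i$. These frames are distinct for distinct $i$. Hence $\hat k=k_0$, and we may number the selected frames so that $\hat\varphi_i$ is $t$-aligned with $i$.

*Weights.* Fix $i$ and keep these coordinates. For $j\ne i$, both $\varphi_j$ and $\hat\varphi_j$ have deviation at least $1/R$. By (1), the $i$-th component of $G$ is the law of $\psi(Y')$, with $Y'$ spherical and $\psi$ a $t$-perturbation. For every $R$-admissible $f$, Lemma 7 and (9) give
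$$\big|w_i\,\mathbb Ef(|Y_i|)-\hat w_i\,\mathbb Ef(|Y'|)\big|\le2/R+R^C(t+30\zeta)\le3/R.\tag{10}$$

Let $\chi$ be the piecewise linear cutoff that equals $1$ on $[2/R,R/2]$ and vanishes outside $[1/R,R]$. Put $\tau=3/R+2\operatorname{err}(2/R)$. Taking $f=\chi$ in (10) gives
$$\hat w_i\ge\hat w_i\,\mathbb E\chi(|Y'|)\ge w_i-\tau.$$
This holds for every $i$, and both sets of weights sum to one. Therefore
$$|\hat w_i-w_i|\le k\tau\qquad\text{and}\qquad\hat w_i\,\mathbb E[1-\chi(|Y'|)]\le(k+1)\tau.$$

*Profiles.* If $f$ is $1$-Lipschitz and $|f|\le1$, then $f\chi/2$ is $R$-admissible. So (10) and the last display give $|\mathbb Ef(|Y_i|)-\mathbb Ef(|Y'|)|=O(B\tau)$. By Kantorovich duality, the two radii are within $W$-distance $O(B\tau)$. Giving them a common uniform direction, we obtain a coupling with
$$\mathbb E\min(1,|Y_i-Y'|)=O(B\tau).$$

By Lemma 3(i), there is a constant $a$ such that $|Y_i|\in[2B^{-a},B^a/2]$ with probability at least $0.9$. For small $\tau$, the median of $|Y'|$ then lies in $[B^{-a},B^a]$. The output $\hat F_i$ is thus the law of $\psi(Y'+\sigma Z)$ for some $\sigma\in[\sigma_0B^{-a},\sigma_0B^a]$, and $\sigma\le1$.

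Compare this law in turn with those of $\psi(Y_i+\sigma Z)$, $\psi(Y_i)$ and $Y_i$. We obtain
$$D_{tv}(\hat F_i,F_i)\le O(B\tau/\sigma)+\operatorname{err}(\sigma)+\operatorname{err}(t).$$
With the parameters chosen in the stated order, this quantity and $k\tau$ are both at most $\epsilon$. ∎

## 6. DEPENDENCE ON THE HYPOTHESES

**The dimension.** Theorem 1 is false on the line, even for a known profile. Writing $U$ for a uniform law,
$$\tfrac13U[0,1]+\tfrac23U[1,3]=\tfrac23U[0,2]+\tfrac13U[2,3],$$
and both sides have $\kappa=1/3$.

**The condition number.** If $\Delta(F_i,F_j)<t$, then $F$ is within $t$ of a mixture of $k_0-1$ elliptical laws. Distinguishing the two takes $\Omega(1/t)$ samples.

The quantity $\Delta$ can be read off the frames, up to polynomial factors. Let $s$ be the least of $\operatorname{dev}(\varphi_i^{-1}\varphi_j)$, $\operatorname{dev}(\varphi_j^{-1}\varphi_i)$ and $1$, and take $B=\max(d,L)$. Then
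$$(s/B)^{O(1)}\le\Delta(F_i,F_j)\le\operatorname{err}(s).$$
The upper bound follows from (1) and Lemma 3(iii).

For the lower bound, suppose that a frame is $t$-aligned with both indices, where $t\le1/2$. By (1),
$$\varphi_i^{-1}\varphi_j=\psi_i\circ(\varrho O)\circ\psi_j^{-1}$$
for two $t$-perturbations, an orthogonal $O$ and a scalar $\varrho>0$. After exchanging $i$ and $j$ if necessary, we have $\varrho\le1$, and so $s=O(t)$. Every frame therefore fails to be $\Omega(s)$-aligned with one of the two indices. Theorem 4, applied to that component alone, gives the bound.

**The number of components.** Theorem 1(a) contains the Gaussian case. It thus inherits the lower bound of [12, 16] on the sample size, which is exponential in $k$.

## 7. CONCLUSIONS

Overlapping Gaussians can be disentangled in polynomial time because of their symmetry. In two or more dimensions, their moments and their particular profile are not needed, and the profiles can be learned along with everything else.

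The exponent we obtain is large. The annihilating operator has order exponential in $k$, and several searches for an empty window are stacked on top of it. It remains open whether unknown profiles can be handled with an exponent linear in $k$, and whether they can be handled in the presence of a small constant fraction of corrupted samples.

## 8. REFERENCES

[1] B. Aragam, C. Dan, E. P. Xing, and P. Ravikumar. Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Statist.*, 48(4), 2020.

[2] A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari, and S. S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. In *STOC*, 2022.

[3] M. Belkin and K. Sinha. Polynomial learning of distribution families. In *FOCS*, 2010.

[4] L. Bordes, S. Mottelet, and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model. *Ann. Statist.*, 34(3), 2006.

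[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

[6] A. Dasgupta, J. Hopcroft, J. Kleinberg, and M. Sandler. On learning mixtures of heavy-tailed distributions. In *FOCS*, 2005.

[7] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[8] M. Hardt and E. Price. Tight bounds for learning a mixture of two Gaussians. In *STOC*, 2015.

[9] H. Holzmann, A. Munk, and T. Gneiting. Identifiability of finite mixtures of elliptical distributions. *Scand. J. Statist.*, 33(4), 2006.

[10] D. R. Hunter, S. Wang, and T. P. Hettmansperger. Inference for mixtures of symmetric distributions. *Ann. Statist.*, 35(1), 2007.

[11] A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. In *STOC*, 2010.

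[12] A. T. Kalai, A. Moitra, and G. Valiant. Disentangling Gaussians. *Commun. ACM*, 55(2), 2012.

[13] A. Kalavasis, P. K. Kothari, S. Li, and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.

[14] R. Kannan, H. Salmasian, and S. Vempala. The spectral method for general mixture models. *SIAM J. Comput.*, 38(3), 2008.

[15] A. Liu and A. Moitra. Settling the robust learnability of mixtures of Gaussians. In *STOC*, 2021.

[16] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. In *FOCS*, 2010.

[17] D. Peel and G. J. McLachlan. Robust mixture modelling using the $t$ distribution. *Stat. Comput.*, 10, 2000.

[18] J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.

[19] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13(2), 1985.

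[20] Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. Preprint, arXiv:2612.49006.
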